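# DISTRIBUTED NEAR-MMSE ESTIMATION OF RANDOM SIGNALS IN LOG-CONCAVE MODELS WITHOUT CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum mean-square error (MMSE) estimation of a $p$-dimensional random signal is considered for a network of $J$ sensors with conditionally independent observations. The prior and the likelihoods are only assumed log-concave, so they may be discontinuous and arbitrarily ill-conditioned. The sensors first average their local posterior means and precision matrices once, without errors. They then exchange $p$-vectors over noisy single-hop links. After a number of exchanges polynomial in $J$, $1/\delta$ and $\log p$, every sensor attains the centralized MMSE within a factor $1+\delta$. Errors are averaged over the observations and measured in the norm of the averaged precision matrix, and only communication is counted. The result relies on the signal being random: a guarantee valid for every observation requires $\Omega(p^{1/5})$ rounds or $\exp(\Omega(p^{1/5}))$ bits.

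## 1. INTRODUCTION

Sensors observing a common random signal would ideally all acquire its conditional mean given the pooled data. Schizas, Giannakis and Ribeiro [13] showed how a wireless sensor network (WSN) can compute two substitutes by single-hop iterations. These are the maximum a posteriori (MAP) estimator under log-concave probability density functions (pdfs), and the linear MMSE estimator. The conditional mean itself can be approached by sampling. Gibbs samplers that resemble the splitting in [13] were studied in [12, 14, 15], and a federated Hamiltonian sampler in [7]. Centralized samplers with a mild dependence on dimension appear in [2, 11].

However, the rates available for these samplers involve smoothness, Lipschitz or curvature constants. Log-concavity does not bound such constants, and they are infinite for quantized measurements or uniform noise. For general log-concave pdfs, the only guarantees we know come from running a centralized method [6, 8] over the network, which takes a number of rounds polynomial in $p$. One-shot fusion of Gaussian summaries [4] is cheap but suboptimal. With uniform noise, for example, averaging gives a squared error of order $1/J$, whereas $1/J^2$ is attainable.

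Here we show that, for random signals, one Gaussian fusion followed by a short Gibbs recursion is nearly optimal in every conditionally independent log-concave model. The contributions are: i) an iteration count that is polylogarithmic in $p$ and involves no parameter of the pdfs; ii) a factor $1+\delta$ from the centralized MMSE, together with approximate posterior samples; iii) robustness of the recursion to link noise of finite variance; and iv) a lower bound showing that averaging over the observations is essential.

The guarantees hold in a whitened norm. For a white Gaussian prior they also give an additive bound on the ordinary mean-square error per coordinate. The initial fusion is assumed error-free, and the polynomials in $J$ and $1/\delta$ have high degree.

The recursion is a preconditioned and regularized form of those in [12, 14, 15], and its contraction is known. What is new is the bound on its bias. Relaxing the consensus constraint can move a posterior far away when the likelihoods conflict. We prove that data generated by the model conflict very little.

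Section 2 gives the model, and Section 3 gives the algorithm and the main results. These are proved in Section 4. Section 5 treats worst-case observations.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Consider $J\ge2$ sensors, some of which act as bridge sensors as in [13]. Let $\mathcal B_j$ be the set of bridges within one hop of sensor $j$, including $j$ if it is a bridge. Put $a_{jb}=1/|\mathcal B_j|$ for $b\in\mathcal B_j$, and $a_{jb}=0$ otherwise. Define
$$a_b:=\sum_ja_{jb},\qquad A_{ij}:=\sum_b a_{ib}a_{jb}/a_b .$$
The matrix $A$ is symmetric and stochastic.

The signal $s\in\mathbb R^p$ has pdf $\pi_0$. Sensor $j$ observes $x_j$, which may be discrete or continuous. It knows only $\pi_0$ and its own likelihood $\ell_j(u):=p_j(x_j|u)$, which we set to zero outside the support of $\pi_0$. Write $x=(x_1,\dots,x_J)$. We assume that:

**(a1)** Every $\mathcal B_j$ is nonempty, and the graph joining sensors that share a bridge is connected.

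**(a2)** The $x_j$ are independent given $s$, and $\pi_0,\ell_1,\dots,\ell_J$ are log-concave.

**(a3)** Link noise is additive, zero-mean and uncorrelated in time, with variance at most $\sigma^2$ per entry. It is independent of $(s,x)$ and of the sensors' random draws.

Let $\gamma$ be the second smallest eigenvalue of $I-A$. The nonzero entries of $A$ are at least $J^{-3}$, so (a1) gives $\gamma\ge J^{-5}$.

The centralized posterior is $\pi\propto\pi_0\prod_j\ell_j$, and its mean $m$ is the MMSE estimator. The local posterior $\pi_j\propto\pi_0\ell_j$ has mean $m_j$ and covariance $P_j^{-1}$. Covariance intersection [4] with equal weights yields
$$P:=\frac1J\sum_jP_j,\qquad \bar m:=P^{-1}\frac1J\sum_jP_jm_j. \tag{1}$$
With $\|v\|_P^2:=v^TPv$, our benchmark is
$$\mathrm{mmse}:=E\|s-m\|_P^2=\min_{\hat s(\cdot)}E\|s-\hat s(x)\|_P^2. \tag{2}$$
This criterion is invariant under affine changes of the signal coordinates. We write $\mathcal W$ for the quadratic Wasserstein distance in the norm $\|\cdot\|_P$.

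Let $\pi_{[k]}=\pi_0\ell_1\cdots\ell_k/Z_k$ be the posterior given the first $k$ sensors. Randomness of the signal enters through two identities. For $j\le k$ and $\varphi\ge0$, the tower property gives
$$E\int\varphi(x_j,u)\,\pi_{[k]}(u)\,du=E\int\varphi(x_j,u)\,\pi_j(u)\,du. \tag{3}$$
Given $x_1,\dots,x_k$, the observation $x_{k+1}$ has density $Z_{k+1}/Z_k$. Hence, for any $G\ge0$ determined by $x_1,\dots,x_k$,
$$E\Big[\frac{Z_k}{Z_{k+1}}\int\ell_{k+1}G\ \Big|\ x_1,\dots,x_k\Big]\le\int G. \tag{4}$$

For instance, $Q(u):=J^{-1}\sum_j\|u-m_j\|_{P_j}^2$ equals $\|u-\bar m\|_P^2$ plus a nonnegative constant. By (3),
$$\mathrm{mmse}\le E\|s-\bar m\|_P^2\le EQ(s)=p. \tag{5}$$

Let $\mathsf N_R$ be the centered Gaussian law with covariance $R$. We use Prékopa's theorem and the following standard facts.

- The measure $\mathsf N_R(D)$ of a symmetric convex set $D$ is nonincreasing in $R$ (Anderson).
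- Multiplying a Gaussian pdf by a log-concave function does not increase its covariance (Brascamp–Lieb).
- Strongly log-concave laws satisfy the Talagrand and log-Sobolev inequalities.
- A log-concave pdf $e^{-V}$ on $\mathbb R^p$ satisfies $\int Ve^{-V}\le\inf V+p$.

Two deeper results are also needed. Let $X\in\mathbb R^p$ be log-concave with zero mean and identity covariance, and let $C$ denote a universal constant.

**(f1)** [5] Every smooth $f$ satisfies $\operatorname{Var}f(X)\le C\ln(p+1)\,E\|\nabla f(X)\|^2$.

**(f2)** [1] If $Y\sim\mathsf N_I$, then the gauge of any convex body $K$ with the origin in its interior satisfies $E\|Y\|_K\le C\ln(p+1)\,E\|X\|_K$.

## 3. DISTRIBUTED MMSE

In a set-up phase, the network computes (1) and delivers it to all sensors. This is a single average of $O(p^2)$ numbers, and it is the only step assumed error-free.

Fix $0<\epsilon\le10^{-2}$ and a sufficiently large universal constant $C_0$. Set
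$$\psi=C_0\ln^2\frac{Jp}{\epsilon},\quad \tau=\psi\ln\frac1\epsilon,\quad \beta=\frac{\epsilon}{\tau^2},\quad \lambda=\frac{\epsilon\beta}{J},\quad \rho=\frac{\lambda^2}{J\psi^2},\quad c=\frac{12J}{\gamma\lambda\rho^2}. \tag{6}$$
The resulting time constant is
$$T:=cJ/\beta=12\,J^9\gamma^{-1}\epsilon^{-11}\psi^4\tau^{12}.$$
None of these quantities depends on the pdfs.

Sensor $j$ forms the local cost
$$F_j(u):=-\ln\ell_j(u)-\frac1J\ln\pi_0(u)+\frac{\beta}{2J}\|u-\bar m\|_P^2 .$$
Starting from $s_j(0)=\bar m$, the distributed (D-) MMSE recursions are
$$\bar s_b(k)=\sum_j\frac{a_{jb}}{a_b}s_j(k)+(ca_bP)^{-1/2}\zeta_b(k), \tag{7}$$
$$s_j(k+1)\sim\text{pdf}\propto\exp\Big(-F_j(u)-\frac c2\Big\|u-\sum_ba_{jb}\bar s_b(k)\Big\|_P^2\Big), \tag{8}$$
where the $\zeta_b(k)\sim\mathsf N_I$ are independent and drawn locally.

During an iteration, each bridge averages what its neighbors send and returns a perturbed copy. Each sensor then samples from a log-concave pdf built from its own data. The message pattern is that of D-MAP in [13], with sampling in place of minimization and no multipliers.

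A vector $v$ is transmitted as $P^{1/2}(v-\bar m)$. Each transmission is repeated $n$ times, and the receiver uses the average of the copies. Local computation is not charged.

**Proposition 1** *Under (a1)–(a3), for every sensor $j$ and every $k\ge0$,*
$$\Big(E\,\mathcal W^2\big(\mathrm{law}(s_j(k)\,|\,x),\pi\big)\Big)^{1/2}\le\sqrt p\,\Big(11\sqrt\epsilon+3e^{-k/(T+1)}+\frac{2T\sigma}{\sqrt n}\Big). \tag{9}$$

To estimate $m$, the network performs $N$ runs with independent local draws. Sensor $j$ outputs the average $\hat s_j$ of its $N$ final iterates.

**Proposition 2** *Under (a1)–(a3), let $k\ge(T+1)\ln(1/\epsilon)$, $n\ge T^2\sigma^2/\epsilon$ and $N\ge1/\epsilon$. Then, for every $j$,*
$$E\|\hat s_j-m\|_P^2\le225\,\epsilon p,\qquad\text{while}\qquad \mathrm{mmse}\ge\frac{p}{e^8J^3\psi^2}. \tag{10}$$
*Consequently, for any $\delta\in(0,1)$, the bound*
$$E\|\hat s_j-s\|_P^2\le(1+\delta)\,\mathrm{mmse},\qquad j=1,\dots,J, \tag{11}$$
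*is attained with the set-up phase and $(1+\sigma^2)\,\mathrm{poly}(J,1/\delta,\ln p)$ transmissions of $p$-vectors per link. The polynomial is universal.*

With these choices, (5) and (9) show that the expected energy per transmitted entry is bounded by a universal constant at all times.

If $\pi_0=\mathsf N_I$, then $P\succeq I$ by Brascamp–Lieb. In that case (10) gives the unweighted guarantee
$$p^{-1}E\|\hat s_j-s\|^2\le p^{-1}E\|m-s\|^2+225\epsilon$$
for arbitrary log-concave likelihoods.

## 4. BIAS AND NOISE-ROBUSTNESS OF D-MMSE

With ideal links, (7)–(8) is the Gibbs sampler for the pdf proportional to
$$\exp\Big(-\sum_jF_j(w_j)-\frac c2\sum_{j,b}a_{jb}\|w_j-\bar w_b\|_P^2\Big).$$
Integrating out the bridge variables gives the invariant law
$$\nu(w)\propto\exp\Big(-\sum_jF_j(w_j)-\frac c2\,w^T[(I-A)\otimes P]\,w\Big). \tag{12}$$
Let $\nu_j$ be its $j$-th marginal. The main task is to prove
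$$E\,\mathcal W^2(\nu_j,\pi)\le121\,\epsilon p. \tag{13}$$

Replacing the model by independent copies of itself, with the parameters (6) held fixed, multiplies $p$, mmse and the left side of (13) by the number of copies. In proving (13) and the second bound in (10), we may therefore assume
$$p\ge9/\lambda^2,\quad\text{and hence}\quad p\ge J. \tag{14}$$
The dimension grows by at most $9/\lambda^2$. For large $C_0$, the value $\psi$ thus exceeds any prescribed universal multiple of $\ln^{3/2}(p+1)$ in the new dimension.

### 4.1. Two Properties of a Log-Concave pdf

**Lemma 1** *Let $e^{-V}$ be a log-concave pdf with mean $\mu$ and covariance $\Sigma$. The symmetric convex set $D:=\{z:V(\mu\pm z)\le V(\mu)+p\}$ satisfies*
$$\mathsf N_{\Sigma/\psi^2}(D)\ge1-\frac1{2p},\qquad \mathsf N_R(D)\ge\tfrac12\det(I+\psi^2R\Sigma^{-1})^{-1/2}\quad\text{for all }R\succ0 .$$

*Proof.* Let $K=\{z:V(\mu+z)\le V(\mu)+p\}$ and $S\sim e^{-V}$. Convexity gives $\|z\|_K\le1+(V(\mu+z)-\inf V)/p$, so $E\|S-\mu\|_K\le2$. Since $D=K\cap(-K)$, (f2) yields $E\|\Sigma^{1/2}Y\|_D\le4C\ln(p+1)$. A norm of a Gaussian vector exceeds $t$ times its mean with probability at most $2e^{-t^2/C}$. This proves the first bound.

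For the second, let $R'=(R^{-1}+\psi^2\Sigma^{-1})^{-1}$. The densities satisfy $\mathsf N_R\ge(\det R'/\det R)^{1/2}\,\mathsf N_{R'}$. Moreover, $\mathsf N_{R'}(D)\ge1/2$ by Anderson's inequality. ∎

The next lemma shows that a weak Gaussian factor removes almost exactly the mass predicted by the second moment. Its first step is a standard transport estimate; see [3].

**Lemma 2** *If $X$ is log-concave with zero mean and identity covariance, and $0<\beta'\le\beta$, then*
$$\ln Ee^{-\beta'\|X\|^2/2}\le-\beta'p/2+5\epsilon\beta p .$$

*Proof.* By approximation, assume that $X$ has a smooth pdf $e^{-V}$, with $\nabla^2V$ between two positive multiples of $I$. Let $\mathrm{id}+y$ be the optimal transport map from $e^{-V}$ to the pdf proportional to $e^{-V-\beta'\|\cdot\|^2/2}$. This map is Lipschitz by Caffarelli's theorem, and $\nabla y$ is symmetric with eigenvalues $t_i>-1$. Let $\mathcal K$ be the relative entropy of the second pdf with respect to the first. Then
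$$\ln Ee^{-\beta'\|X\|^2/2}=-\tfrac{\beta'}2E\|X+y(X)\|^2-\mathcal K. \tag{15}$$
A change of variables, convexity of $V$ and integration by parts give
$$\mathcal K=E[V(X+y)-V(X)-\ln\det(I+\nabla y)]\ge E\sum_i\big(t_i-\ln(1+t_i)\big).$$
For $0<\theta\le1$ we have $|t|\le\theta+(4/\theta)(t-\ln(1+t))$. Hence $E\sum_i|t_i|\le\theta p+4\mathcal K/\theta$.

Apply the semigroup generated by $\Delta-\nabla V\cdot\nabla$ to the identity map, and call the result at time $t$ by $H_t$. Convexity of $V$ makes $H_t$ 1-Lipschitz. By (f1), $E\|H_\tau(X)\|^2\le e^{-2\tau/\psi}p=\epsilon^2p$. Integration by parts gives
$$E\langle y,X-H_\tau\rangle=\int_0^\tau E\operatorname{tr}(\nabla y\,\nabla H_t)\,dt\ge-\tau(\theta p+4\mathcal K/\theta).$$
Since $2\langle y,H_\tau\rangle+\|y\|^2\ge-\|H_\tau\|^2$, it follows that
$$E\|X+y\|^2\ge p-2\tau(\theta p+4\mathcal K/\theta)-\epsilon^2p .$$
Insert this in (15) with $\theta=4\beta'\tau\le1$. The terms in $\mathcal K$ cancel, leaving $-\beta'p/2+4\beta'^2\tau^2p+\beta'\epsilon^2p/2$. The claim follows from $\beta\tau^2=\epsilon$. ∎

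### 4.2. Thickness of the Fused Posterior

A product of wide log-concave functions can be arbitrarily thin, as when two convex sets barely overlap. Data drawn from the model make this rare. Let $\Sigma_{[k]}$ be the covariance of $\pi_{[k]}$, let $D_{[k]}$ be its set from Lemma 1, and put $M_k:=P_1+\dots+P_k$.

**Lemma 3** *For $k\le J$ and $t>0$,*
$$\tfrac12E\ln\det\big(I+t^2\psi^{-2}M_k^{-1}\Sigma_{[k]}^{-1}\big)\le2tJp+2\sqrt p. \tag{16}$$
*In particular, $\Lambda_k:=-\ln\mathsf N_{\rho^2M_k^{-1}}(\lambda D_{[k]})$ satisfies $E\Lambda_k\le3\lambda p$.*

*Proof.* For $j\le k$, let $\phi_j=-\ln\ell_j-k^{-1}\ln\pi_0$ and $V_j=-\ln\pi_j$, each shifted by a constant so that it vanishes at $m_j$. Then $V_j$ is the sum of $\phi_j$ and a convex function vanishing at $m_j$. For any convex $\phi$ vanishing at $m_j$ and any $t>-1$, define
$$\phi^{[t]}(u):=(1+t)\,\phi\Big(\frac{u+tm_j}{1+t}\Big).$$
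This function is jointly convex in $(u,t)$, and $\phi^{[-t]}\ge\phi$ for $0<t<1$. By Prékopa's theorem,
$$\Theta(t_1,\dots,t_k):=\ln\int\exp\Big(-\sum_j\phi_j^{[t_j]}\Big)$$
is concave. It is finite near the origin because the support of $\pi_{[k]}$ has nonempty interior.

*Step 1: dilation adds little mass.* Let $e_j$ be the $j$-th unit vector. The $j$-th entry of any supergradient of $\Theta$ at the origin is at most $\liminf_{t\downarrow0}(1-r_j(t))/t$, where
$$r_j(t):=e^{\Theta(-te_j)-\Theta(0)}=\int e^{\phi_j-\phi_j^{[-t]}}\pi_{[k]}\le1 .$$
We have $\phi_j-\phi_j^{[-t]}\ge V_j-V_j^{[-t]}$. Using (3), a change of variables and Jensen's inequality, we obtain
$$Er_j(t)\ge E\int e^{V_j-V_j^{[-t]}}\pi_j=(1-t)^p\,E\int e^{tV_j}\pi_j\ge(1-t)^p .$$
Fatou's lemma bounds the expectation of each lower limit by $p$. Therefore
$$E[\Theta(t,\dots,t)-\Theta(0)]\le tkp. \tag{17}$$

*Step 2: dilation absorbs a common noise.* Fix the data, and let $D_j$ be the set of Lemma 1 for $\pi_j$. With $B=(\psi^2M_k)^{-1}$, Lemma 1, Anderson's inequality and (14) give $\mathsf N_B(\bigcap_jD_j)\ge1/2$. Let $\xi$ have law $\mathsf N_B$ conditioned on this intersection, and let $S\sim\pi_{[k]}$ be independent of $\xi$. Convexity gives
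$$\phi_j^{[t]}(S+t\xi)\le\phi_j(S)+t\phi_j(m_j+\xi).$$
The law of $\xi$ is symmetric, and second differences of $\phi_j$ are at most those of $V_j$. Thus $\phi_j(m_j+\xi)$ has mean at most $p$.

Write $h$ for differential entropy. The Gibbs inequality $h(U)\le\ln\int e^{-F}+EF(U)$ is an equality when $U$ has pdf proportional to $e^{-F}$. Applying it to $S+t\xi$ and to $S$ gives
$$I(\xi;S+t\xi)=h(S+t\xi)-h(S)\le\Theta(t,\dots,t)-\Theta(0)+tkp. \tag{18}$$

*Step 3: comparison with covariances.* Conditioning on an event of probability at least $1/2$ lowers the mean of a $\chi^2_p$ variable by at most $2\sqrt p$. Hence $h(\xi)\ge\frac12\ln\det(2\pi eB)-2\sqrt p$.

Also $\operatorname{Cov}\xi\preceq B$, so the best linear estimate of $\xi$ from $S+t\xi$ has error covariance at most $(B^{-1}+t^2\Sigma_{[k]}^{-1})^{-1}$. The Gaussian maximum-entropy bound then gives
$$I(\xi;S+t\xi)\ge\tfrac12\ln\det(I+t^2B\Sigma_{[k]}^{-1})-2\sqrt p .$$
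Together with (17) and (18), this proves (16).

Finally, apply Lemma 1 with $R=(\rho/\lambda)^2M_k^{-1}$, and apply (16) with $t=\psi^2\rho/\lambda=\lambda/J$. This gives $E\Lambda_k\le\ln2+2\lambda p+2\sqrt p\le3\lambda p$, by (14). ∎

### 4.3. Cost of Relaxing Consensus

We next bound the mass gained when the sensors may evaluate their likelihoods at different points. Identity (4) cannot be applied directly, because the norm that measures disagreement depends on all the data. We therefore add the sensors one at a time, using at each stage the norm of those already added. Define
$$q(u):=\tfrac12(1-\epsilon)\beta\|u-m_1\|_{P_1}^2,\qquad(\mathcal S_kg)(v):=\sup_w\,g(w)\,e^{-\|v-w\|_{M_k}^2/(2\rho^2)} .$$
The operator $\mathcal S_k$ preserves log-concavity. For the functions below, the supremum may be restricted to rational $w$, so it also preserves measurability in the data.

**Lemma 4** *Let $g\ge\pi_{[k]}e^{-q}$ be log-concave and integrable, and let $\bar q=\int q\,\pi_{[k]}$. Then*
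$$\ln\int\mathcal S_kg\le(1+2\lambda)\ln\int g+\lambda(5p+2\bar q)+\Lambda_k .$$

*Proof.* Write $\pi_{[k]}=e^{-V}$, let $\mu$ be its mean, and put $R=\rho^2M_k^{-1}$. For every $w$, log-concavity and Jensen's inequality give
$$\int g=2^{-p}\int g\Big(\frac{w+u}2\Big)du\ge2^{-p}g(w)^{1/2}\int e^{(V-q)/2}\pi_{[k]}\ge2^{-p}g(w)^{1/2}e^{(V(\mu)-\bar q)/2}.$$
Therefore
$$\ln\sup g\le2\ln\int g+2p\ln2-V(\mu)+\bar q. \tag{19}$$

Fix $v$ and $w$, and put $\Delta=(1-\lambda)(w-v)$. In the integral defining $(g*\mathsf N_R)((1-\lambda)v+\lambda\mu)$, keep only the points $(1-\lambda)w+\lambda(\mu+z)$ with $z\in D_{[k]}$. At these points,
$$g\ge g(w)^{1-\lambda}e^{-\lambda(V(\mu)+p+q(\mu+z))},$$
and the Gaussian weight is
$$e^{-\Delta^TR^{-1}\Delta/2-\lambda\Delta^TR^{-1}z}\,\mathsf N_{R/\lambda^2}(dz).$$

Apply Jensen's inequality under $\mathsf N_{R/\lambda^2}$ conditioned on $D_{[k]}$. This law has mean zero and covariance at most $R/\lambda^2\preceq P_1^{-1}$. Hence $q(\mu+z)$ has mean at most $\bar q+p/2$. Taking the supremum over $w$, we obtain
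$$(g*\mathsf N_R)\big((1-\lambda)v+\lambda\mu\big)\ge(\mathcal S_kg)(v)^{1-\lambda}\,e^{-\Lambda_k-\lambda(V(\mu)+3p/2+\bar q)} .$$

Now integrate over $v$. The left side gives $(1-\lambda)^{-p}\int g\le e^{2\lambda p}\int g$. On the right, use $(\mathcal S_kg)^{1-\lambda}\ge(\sup g)^{-\lambda}\mathcal S_kg$ and (19). The terms in $V(\mu)$ cancel, and $2+2\ln2+3/2<5$. ∎

Write $w_j=u+d_j$ with $\sum_jd_j=0$, and put $|d|^2:=\sum_j\|d_j\|_P^2$. Let $\Gamma$ be the Gaussian law of $d$ defined by the last term of (12). Its covariance is at most $(c\gamma)^{-1}I\otimes P^{-1}$.

After adding constants, we may write $F_j=f_j+\beta Q/(2J)$, where each $f_j$ is convex and $\sum_jf_j=-\ln\pi$. Then
$$\nu(du,dd)=\widetilde Z^{-1}\exp\Big(-\sum_jF_j(u+d_j)\Big)\,du\,\Gamma(dd).$$

**Lemma 5** $\ E\ln\widetilde Z\le-\beta p/2+17\epsilon\beta p$.

*Proof.* Define
$$g_1=\pi_1e^{-q},\qquad g_{k+1}=\frac{Z_k}{Z_{k+1}}\,\ell_{k+1}\,\mathcal S_kg_k,\qquad b_k=E\ln\int g_k .$$
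Each $g_k$ is log-concave, is determined by $x_1,\dots,x_k$, and satisfies $g_k\ge\pi_{[k]}e^{-q}$. Lemma 2 gives $b_1\le-\beta p/2+5.5\,\epsilon\beta p$.

By (3), $2E\bar q\le p$. Identity (4), Jensen's inequality and Lemmas 3–4 now show inductively that $g_k$ is almost surely integrable and that
$$b_{k+1}\le(1+2\lambda)b_k+9\lambda p .$$
As long as $b_k\le p$, each step adds at most $11\lambda p$. Since $J\lambda=\epsilon\beta$, this condition persists, and
$$b_J\le-\beta p/2+16.5\,\epsilon\beta p. \tag{20}$$
Let $g^{(i)}$ be the function $g_J$ obtained when sensor $i$ is placed first. It satisfies the same bound.

Put
$$\Phi_i(w):=-\ln\frac{\pi_0(w_i)\prod_j\ell_j(w_j)}{Z_J}+\frac{(1-\epsilon)\beta}2\|w_i-m_i\|_{P_i}^2 .$$
Unrolling the recursion and using $M_k\preceq JP$ gives, for every $d$,
$$\int e^{-\Phi_i(u+d_1,\dots,u+d_J)}\,du\le e^{2J|d|^2/\rho^2}\int g^{(i)}. \tag{21}$$

Next, $\|w_j-m_i\|_{P_i}^2\ge(1-\epsilon)\|w_i-m_i\|_{P_i}^2-(J/\epsilon)\|d_i-d_j\|_P^2$. Summing over $i$ and $j$, and using $\beta\le\epsilon$, we find
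$$\sum_jF_j(w_j)\ge\frac1J\sum_i\Phi_i(w)-|d|^2 .$$
Hölder's inequality and (21) therefore yield
$$\ln\widetilde Z\le\frac1J\sum_i\ln\int g^{(i)}+\ln\int e^{3J|d|^2/\rho^2}\,\Gamma(dd).$$
By (6), $3J/(\rho^2c\gamma)=\lambda/4$. The last term is thus at most $-\frac{Jp}2\ln(1-\lambda/2)\le\epsilon\beta p/2$. Combining this with (20) completes the proof. ∎

### 4.4. Proofs of the Main Results

*Proof of (13).* Fix $x$ and define a comparison law $\nu'$ as follows. Draw $S\sim\pi$ and put $u=(1-\lambda)S+\lambda m$. Independently, draw $d$ from $\Gamma$ conditioned on
$$\mathcal E=\{d_j\in\lambda D_{[J]}\text{ for all }j\}.$$
Since $(c\gamma P)^{-1}\preceq\rho^2M_J^{-1}$, Anderson's inequality gives $\Gamma(\mathcal E)\ge e^{-J\Lambda_J}$. Write $E'$ for expectation with $x$ fixed. The conditioned $d$ is symmetric, and $E'\|d_j\|_P^2\le p/(c\gamma)\le\lambda p$.

By convexity, $f_j(u+d_j)\le(1-\lambda)f_j(S)+\lambda f_j(m+d_j/\lambda)$. Second differences of $f_j$ are at most those of $-\ln\pi$, so $E'f_j(m+d_j/\lambda)\le f_j(m)+p$. Jensen's inequality gives $-\ln\pi(m)\le h(S)$. Hence
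$$E'\sum_jF_j(u+d_j)\le h(S)+J\lambda p+\frac\beta2\big(E'Q(S)+\lambda p\big).$$
Also, $h(u)\ge h(S)-2\lambda p$, and
$$\mathrm{KL}(\nu'\|\nu)=\ln\widetilde Z+E'\sum_jF_j(u+d_j)-h(u)-\ln\Gamma(\mathcal E).$$
Average over $x$ and use (5), Lemma 3 and Lemma 5. The two terms $\pm\beta p/2$ cancel, leaving
$$E\,\mathrm{KL}(\nu'\|\nu)\le24\,\epsilon\beta p .$$

The law $\nu$ is strongly log-concave with respect to the quadratic form $\beta\|u\|_P^2+c\gamma|d|^2$. This form dominates $\frac\beta2\|u+d_j\|_P^2$ for each $j$. Talagrand's inequality therefore gives $E\,\mathcal W^2(\nu'_j,\nu_j)\le96\epsilon p$.

By construction, $E\,\mathcal W^2(\nu'_j,\pi)\le(\lambda^2+\lambda)p\le\epsilon p$. Since $\sqrt{96}+1<11$, (13) follows. ∎

*Proof of Proposition 1.* Let $s_j^*(k)$ be a stationary copy of the recursion with ideal links, driven by the same $\zeta_b(k)$.

The pdf in (8) is $(c+\beta/J)$-strongly log-concave in $\|\cdot\|_P$. Shifting its center $\sum_ba_{jb}\bar s_b$ by $v$ multiplies it by a constant times $e^{cv^TPu}$. By the Talagrand and log-Sobolev inequalities, this moves it in $\mathcal W$ by at most
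$$\frac{c}{c+\beta/J}\|v\|_P=\frac{T}{T+1}\|v\|_P .$$

Couple the two copies optimally in (8). At sensor $j$, their centers differ by $\sum_iA_{ji}(s_i(k)-s_i^*(k))$ plus two convex combinations of averaged link noises. By Minkowski's inequality, $\eta(k):=\max_j(E\|s_j(k)-s_j^*(k)\|_P^2)^{1/2}$ satisfies
$$\eta(k+1)\le\frac{T}{T+1}\Big(\eta(k)+2\sigma\sqrt{p/n}\Big).$$
Equations (5) and (13) give $\eta(0)\le3\sqrt p$. Solving the recursion and adding the bias (13) proves (9). ∎

*Proof of Proposition 2.* Given $x$ and the link noise, construct the preceding couplings independently for the $N$ runs. This yields vectors $S^{(1)},\dots,S^{(N)}$ that are independent with law $\pi$ given $x$. Each lies within $14\sqrt{\epsilon p}$, in root mean square, of the corresponding final iterate of sensor $j$. Their average lies within $\sqrt{\mathrm{mmse}/N}\le\sqrt{\epsilon p}$ of $m$. This proves the first bound in (10).

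For the second, take $k=J$ and $t=1/J$ in (16). The eigenvalues of $P\Sigma_{[J]}$ have expected sum equal to mmse, and $y\mapsto\ln(1+a/y)$ is convex for $a>0$. Hence
$$\frac p2\ln\Big(1+\frac{p}{J^3\psi^2\,\mathrm{mmse}}\Big)\le4p,$$
which gives the claim.

Finally, $\hat s_j$ and $s$ are independent given $x$, so $E\|\hat s_j-s\|_P^2=\mathrm{mmse}+E\|\hat s_j-m\|_P^2$. Thus (11) holds once $225e^8J^3\psi^2\epsilon\le\delta$. This can be arranged with $1/\epsilon$ polynomial in $J$, $1/\delta$ and $\ln p$. Each link carries $O(knN)$ vectors, and $\gamma\ge J^{-5}$. ∎

## 5. A WORST-CASE EXAMPLE

The expectation over $x$ in (10) cannot be replaced by a supremum for any protocol with messages of polynomial bit length. The example below combines a chain of nearly orthogonal directions, in the spirit of [9], with pointer chasing. Its prior is white Gaussian, so $P\succeq I$ and the lower bound also applies in the norm $\|\cdot\|_P$.

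**Proposition 3** *There is $c_1>0$ such that, for all large $p$, some two-sensor model satisfying (a2), with prior $\mathsf N_I$, has the following property. Suppose a randomized protocol over ideal links achieves $E[\|\hat s_1-m\|^2\,|\,x]\le p/3$ for every $x$ of positive probability. Then it uses more than $c_1p^{1/5}$ rounds or more than $\exp(c_1p^{1/5})$ bits.*

*Proof.* Let $r=\lfloor p^{1/5}\rfloor$, $L=\lfloor e^{r/8}\rfloor$ and $\omega=8\sqrt p$. Random sign vectors and a union bound provide unit vectors $v_1,\dots,v_{2L}$ with $|v_i^Tv_{i'}|\le r^{-2}$ for $i\ne i'$.

Let $\chi$ be a uniformly random map sending $\{1,\dots,L\}$ into $\{L+1,\dots,2L\}$ and vice versa, independent of $s$. Sensor 1 observes $\chi$ on the first half, and sensor 2 observes it on the second half. Each sensor owns the inequalities
$$(v_{\chi(i)}-v_i)^Tu\ge-4\omega/r$$
for the indices $i$ in its half. Sensor 1 also owns $v_1^Tu\ge\omega/2$.

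Each sensor further observes which of its inequalities is the first that $s$ violates, or that none is violated. Every likelihood is then a multiple of the indicator of a convex set, so (a2) holds.

Consider the outcomes with no violation, and let $K$ be the polyhedron defined by all the inequalities. Put $i_0=1$ and $i_{t+1}=\chi(i_t)$. Let $\alpha_i=(1-t/r)_+$ if this path first visits $i$ at time $t$, and let $\alpha_i=0$ if it never does. The point $u^*=\omega\sum_i\alpha_iv_i$ satisfies
$$|v_i^Tu^*-\omega\alpha_i|\le\omega/r,\qquad\|u^*\|^2\le\omega^2(r+1).$$
Since $\alpha_{\chi(i)}\ge\alpha_i-1/r$, the point $u^*$ is interior to $K$. The outcome therefore has positive probability for every $\chi$.

The posterior is $\mathsf N_I$ restricted to $K$. Its mode has norm at most $\|u^*\|$, and its mean $m$ is within $\sqrt p$ of the mode by strong log-concavity. Because $m\in K$, we have $v_{i_t}^Tm\ge\omega/4$ for $t\le t_0:=\lfloor r/16\rfloor$.

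With probability at least $2/3$, the protocol achieves $\|\hat s_1-m\|\le\sqrt p=\omega/8$. In that event $\|\hat s_1\|\le2\omega\sqrt r$, and the list
$$\mathcal I=\{i:v_i^T\hat s_1\ge\omega/8\}$$
contains $i_0,\dots,i_{t_0}$. Any $l\le r^2$ of the $v_i$ have a sum of norm at most $\sqrt{2l}$. If they all belong to the list, then $l\omega/8\le2\omega\sqrt{2lr}$. Hence $|\mathcal I|\le512r$ for large $r$.

Sensor 1 now sends $\mathcal I$, aborting if it is too long, and sensor 2 returns its values of $\chi$ on $\mathcal I$. These two messages, of $O(r^2)$ bits, let sensor 1 determine $i_{t_0}$.

By [10], finding $i_{t_0}$ with probability $2/3$ using fewer than $t_0$ alternating messages requires $\Omega(L/t_0^2-t_0\ln L)$ bits. Each round consists of at most two such messages, so the claim follows for small $c_1$. ∎

## 6. CONCLUSIONS

For random signals with conditionally independent log-concave observations, one error-free Gaussian fusion removes all dependence on conditioning. A single-hop sampling recursion then brings every sensor within a factor $1+\delta$ of the centralized MMSE, in the whitened sense (2). It tolerates noisy links, and its number of exchanges is polynomial in $J$, $1/\delta$ and $\ln p$. No comparable guarantee holds for worst-case observations with messages of polynomial bit length.

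The exponents of $J$ and $1/\delta$ were not optimized and are too large to guide practical tuning. Reducing them remains open, as does obtaining a similar guarantee for each individual coordinate of the signal.
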